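# Attention Gets Critical: Signal Propagation through Softmax on Zipfian Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Random attention on distinct tokens faces a dilemma. Below a critical query–key (QK) scale almost no gradient passes through the softmax, and above it attention collapses onto a few keys. In text, however, words repeat according to Zipf's law. We prove that at large QK scales the participation ratio of attention equals the hazard rate of the smoothed word surprisal, uniformly over word frequencies for which enough rare words remain. On Zipfian text we obtain one closed form that holds from zero QK scale to the logarithmic scale. It shows that the dilemma disappears on a whole interval of scales: attention does not collapse, and the gradient gain of the softmax converges to $2\theta/(3(1-\theta))$, where $2\theta\log V$ is the logit variance due to word identity and $V$ is the vocabulary size. Conversely, any text that avoids both failures on such an interval has rank–frequency exponent one on the corresponding ranks. We carry these results through wide Pre-LN and Post-LN transformers and find a QK initialization that conserves gradient variance on sufficiently long texts.

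## 1 Introduction

The initial scale of the query and key weights strongly affects the stability of a transformer. Kedia et al. (2024) derive softmax moments that grow exponentially with the logit variance. Giorlandino & Goldt (2025) treat large logits by mapping attention on distinct tokens to the random energy model (REM). They find a single critical scale, with vanishing QK gradients below it and entropy collapse above it.

Kedia et al. also observe that real tokens are not distinct. They use Zipf's law to show that word embeddings have average correlation about $\pi^2/(6\log^2V)$. Their attention calculation then keeps only this average. But all copies of a word share the same word component of the logit, so they rise and fall together inside the softmax. This suggests a question: **what does a random softmax do to Zipf's law?**

We show that Zipf's exponent is critical for attention. Each increase of the QK scale removes the most frequent remaining words from attention. Zipf's law places equal mass on every logarithmic band of ranks, so another band is always at the point of removal. Attention therefore stays at the edge of collapse over a whole range of scales (Table 1).

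**Table 1.** Attention on frequencies $p_v\propto v^{-\alpha}$, $v\le V$, at logit variance $2\theta\log V$ with $0<\theta<1$ (Corollary 6).

| Exponent | Participation ratio | Outcome |
|---|---|---|
| $\alpha<1$ | $\to0$ | gradient gain $\to0$ |
| $\alpha=1$ | $\sim\dfrac1{(1-\theta)\log V}$ | gradient gain $\to\dfrac{2\theta}{3(1-\theta)}$ |
| $\alpha>1$ | $\to1-1/\alpha$ | entropy collapse |

Section 2 derives the moments of an attention row, an attention block and the entire model. Section 3 shows that exponent one is necessary and gives the gradient-conserving initialization. All proofs are in the appendices.

## 2 Moments of Transformers on Text

### 2.1 Setup

A text is a sequence $w_1,\dots,w_L$ of words from a vocabulary of size $V$. We number the words so that their frequencies in the text satisfy $p_1\ge p_2\ge\cdots$, and put $T=\log V$. Let $J$ be the $L\times L$ all-ones matrix and $P_{ij}=\mathbf 1\{w_i=w_j\}$. The sum of a shared embedding, a word embedding and a position embedding has covariance

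$$\Sigma=rJ+sP+uI,\qquad r,s,u\ge0,\quad r+s+u=1.\tag{1}$$

In a wide network, the logits of one query have law $\mathcal N(0,\sigma^2\Sigma)$, where $\sigma^2$ is set by the QK initialization (Section 2.4). We write

$$\tau^2=\sigma^2s,\qquad t=\tau^2/2,\qquad t'=\sigma^2u/2 .$$

Let $A\in\mathbb R^L$ be the softmax of the logits, and let $a_v=\sum_{j:w_j=v}A_j$ be the attention paid to word $v$. We study

$$Y=\sum_va_v^2,\qquad H=\operatorname{diag}(a)-aa^\top,\qquad \Gamma=\tau^2\,\mathbb E\|H\|_F^2 .$$

The *participation ratio* $Y$ gives the forward variance $sY$ that word identity contributes to the output. *Entropy collapse* means that $\mathbb EY$ does not tend to zero. The matrix $H$ is the softmax Jacobian at the level of words, and the *gradient gain* $\Gamma$ measures the backward signal through queries and keys (Proposition 3). Since $Y^2\le\sum_v a_v^3$, we have $\|H\|_F^2=Y-2\sum_v a_v^3+Y^2\le Y$.

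### 2.2 Moments of an Attention Row

Let $S=\log(1/p_w)$ be the surprisal of the word $w$ at a uniformly random position. When $u>0$, we use instead the version of $S$ in (A1), which includes the position noise. Let $\xi$ be an independent standard normal variable. Define

$$m=\mathbb P(S+\tau\xi>t),\qquad h=\frac{\text{density of }S+\tau\xi\text{ at }t}{m}.$$

Thus $h$ is the hazard rate of the smoothed surprisal at $t$.

**Theorem 1 (hazard law).** *Fix $m_0>0$ and $K\ge1$. As $\tau\to\infty$, uniformly over all texts with $m\ge m_0$,*

$$\mathbb EY=\Big(1+O\big(\tfrac{\log\tau}{\tau}\big)\Big)h+O(\tau^{-K}),\qquad 
\Gamma=\Big(1+O\big(\tfrac{\log\tau}{\tau}\big)\Big)\frac{\tau^2h}{3}+O(\tau^{-K}).$$

For distinct tokens and $u=0$, the surprisal is the constant $\log L$. The hazard rate is then negligible until $t$ is close to $\log L$, and at $t=\log L$ the theorem gives $\mathbb EY\sim(\pi\log L)^{-1/2}$. Under Zipf's law the surprisal is approximately uniform on $[0,T]$, so the hazard rate is approximately $1/(T-t)$ throughout.

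### 2.3 Moments on Zipfian Text

Consider a sequence of texts with $V\to\infty$ and $L=V^{\kappa+o(1)}$, where $0<\kappa<\infty$. We call it **Zipfian** if, for every $\theta<\bar\theta:=\min(1,\kappa)$,

$$p_v=\frac{1+o(1)}{vT}\qquad\text{uniformly in }v\le V^\theta .$$

Texts sampled independently from Zipf's law are almost surely Zipfian (Appendix A.4). In particular, the text may be much shorter than the vocabulary.

Fix $\varepsilon>0$. We call the QK scale **admissible** if

$$t\le(\bar\theta-4\varepsilon)T,\qquad t+t'\le\log L-4\varepsilon T.\tag{2}$$

The second condition prevents collapse onto individual positions. Define

$$\Psi_1(x)=\sum_{v\ge1}\frac{x^2}{(x+v)^2},\qquad \Psi_2(x)=\sum_{v\ge1}\frac{x^2v^2}{(x+v)^4},\qquad W=e^{\tau\xi-t}.$$

**Theorem 2 (Zipfian text).** *On Zipfian text, uniformly over admissible scales,*

$$\boxed{\ \mathbb EY\sim\mathbb E\,\Psi_1\!\Big(\frac{W}{T-t}\Big),\qquad \mathbb E\|H\|_F^2\sim\mathbb E\,\Psi_2\!\Big(\frac{W}{T-t}\Big).\ }$$

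*These expressions have the asymptotics in Table 2. If $t/T\to\theta$, then*

$$\Gamma\to\Gamma(\theta):=\frac{2\theta}{3(1-\theta)},\qquad\text{and}\qquad \sum_{v\le V^x}a_v\ \xrightarrow{\ \mathbb P\ }\ \frac{(x-\theta)_+}{1-\theta}\quad(0<x<\bar\theta).$$

**Table 2.** The three regimes on Zipfian text, for fixed $\eta>0$ and $T=\log V$.

| Word logit variance | $\mathbb EY$ | $\mathbb E\lVert H\rVert_F^2$ |
|---|---|---|
| $\tau^2\le(\frac23-\eta)\log T$ | $\sim\dfrac{\pi^2e^{\tau^2}}{6T^2}$ | $\sim\mathbb EY$ |
| $\tau^2=2c\log T$, $\frac13\le c\le1$ | $T^{-1-(1-c)^2/(4c)+o(1)}$ | $\asymp\mathbb EY$ |
| $\tau^2\ge(2+\eta)\log T$ | $\sim\dfrac1{T-\tau^2/2}$ | $\sim\frac13\mathbb EY$ |

### 2.4 Moments of the Attention Block

The block has $n_h$ heads of dimension $d_h$, and width $d=n_hd_h$. Its logits are $q\cdot k/\sqrt{d_h}$. The weights are independent centered Gaussians, with variance $\sigma/d$ for $W_Q,W_K$ and $1/d$ for $W_V,W_O$. The *wide limit* is $n_h,d_h\to\infty$ with the text fixed.

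We measure derivatives by pushing a perturbation $\dot X$ forward along with the activations $X\in\mathbb R^{L\times d}$. We say that $(X,\dot X)$ *has moments* $(\Sigma,D)$ if, in probability,

$$XX^\top/d\to\Sigma,\qquad \dot X\dot X^\top/d\to D,\qquad X\dot X^\top/d\to0,$$

and all row means tend to zero.

**Proposition 3.** *Let the input be independent of the block's weights and have moments $(\Sigma,D)$, with $\Sigma$ as in (1) and $D=\dot rJ+\dot sP+\dot uI$.*

*(a) For every text and every $\sigma$, the output has moments*

$$\Sigma^{\rm out}_{ii'}=\mathbb E[A^\top\Sigma A'],\qquad 
D^{\rm out}_{ii'}=\mathbb E[A^\top DA']+\sigma^2\,\mathbb E\operatorname{tr}\!\big[G\Sigma G'(D_{ii'}\Sigma+\rho D)\big].\tag{3}$$

*Here $\rho=\Sigma_{ii'}$, and $A,A'$ are the softmaxes of two jointly Gaussian $\mathcal N(0,\sigma^2\Sigma)$ vectors with cross-covariance $\rho\sigma^2\Sigma$. The matrices $G,G'$ are their Jacobians, $G=\operatorname{diag}(A)-AA^\top$. Both output moments lie in the span of $J,P,I$.*

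*(b) Suppose that the text is Zipfian, the scale is admissible and $t/T\to\theta$. Suppose also that $r,s,u$ have positive limits and that $\dot r,\dot s,\dot u$ converge. Then, entrywise,*

$$\Sigma^{\rm out}=rJ+o(1),\qquad D^{\rm out}=\dot rJ+\Gamma(\theta)\,(sD_{11}+\dot s)\,I+o(1).$$

*If instead we perturb only $W_Q$, or only $W_K$, in the direction of an independent copy of itself, then $D^{\rm out}=s\,\Gamma(\theta)I+o(1)$.*

### 2.5 Moments of the Entire Model

We use the residual scaling of DeepScaleLM (Kedia et al., 2024), without dropout. Fix a depth $N$ and $\lambda,\beta>0$ with $\lambda^2+\beta^2=1$. The input $X^0$ is a sum of independent Gaussian shared, word and position embeddings, with positive variances $r_0,s_0,u_0$ summing to one.

Layer $n$ maps $X^n$ to $X^{n+1}$ by an attention sublayer followed by an FFN sublayer. A sublayer with block $B$ is

$$X\mapsto\lambda X+\beta B(\mathrm{LN}(X))\quad\text{(Pre-LN)},\qquad X\mapsto\mathrm{LN}(\lambda X+\beta B(X))\quad\text{(Post-LN)}.$$

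The FFN is a ReLU block of hidden width $4d$, with Gaussian weights of variances $1/d$ and $1/(2d)$. The attention block of layer $n$ has QK scale $\sigma_n$, and its output is multiplied by $r_n^{-1/2}$. Here

$$r_{n+1}=\mathcal M(r_n),\qquad r_{n+1}+s_{n+1}=\mathcal M(r_n+s_n),$$

where

$$\mathcal M(c)=\lambda^2c'+\beta^2\mathcal K(c'),\qquad c'=\lambda^2c+\beta^2,\qquad \mathcal K(c)=\frac{\sqrt{1-c^2}+c(\pi-\arccos c)}{\pi}.$$

**Theorem 4 (end-to-end propagation).** *Let the text be Zipfian. Suppose that $\sigma_n^2s_n/(2T)\to\theta_n\ge0$, with $\theta_n<\bar\theta$ and $\theta_n(1-r_n)<\kappa s_n$ for every $n$. Put $\chi_n=\lambda^2+\beta^2s_n\Gamma(\theta_n)/r_n$. Take the wide limit in probability, and then let $V\to\infty$. For both Pre-LN and Post-LN,*

$$\boxed{\ \frac1{Ld}\Big\|\frac{\partial X^N}{\partial X^n}\Big\|_F^2\to\prod_{k=n}^{N-1}\chi_k,\qquad 
\frac{\sigma_n/d}{Ld}\Big\|\frac{\partial X^N}{\partial W_Q^{n}}\Big\|_F^2\to\beta^2\frac{s_n}{r_n}\Gamma(\theta_n)\prod_{k=n+1}^{N-1}\chi_k.\ }$$

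*The second limit also holds for $W_K^n$.*

The first quantity is the gradient variance at layer $n$ when the output gradient has independent standard normal entries. The second measures the sensitivity of the output to relative changes of the query weights.

## 3 Applications

### 3.1 Explaining the Effect of the QK Scale

The first row of Table 2 is the product of two formulae of Kedia et al. (2024): their Zipf correlation and their exponential softmax factor. Theorem 2 shows where this product stops being correct. Exponential growth ends at $\tau^2=\frac23\log\log V$ and has saturated by $\tau^2=2\log\log V$. Both thresholds are far below the REM scale $2\log L$.

The last claim of Theorem 2 gives the reason. At $\tau^2=2\theta\log V$, the $V^\theta$ most frequent words make up a fraction $\theta$ of the text, yet a typical query gives them a vanishing share of its attention. Every logarithmic band of later ranks up to $V^{\bar\theta}$ keeps a share proportional to its frequency. In this sense an untrained head acts as a stop-word filter, with a cutoff set by the QK scale.

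### 3.2 Why the Exponent Must Be One

The next theorem assumes nothing about the shape of the frequencies. In it, $T\to\infty$ may be any sequence.

**Theorem 5 (necessity of Zipf's law).** *Let $u=0$, and consider any sequence of texts. Suppose that for every $\theta$ in an open interval $\mathcal I\subset(0,\infty)$, the scale $t=\theta T$ satisfies*

$$\mathbb EY\to0\qquad\text{and}\qquad\Gamma\ge e^{-o(T)}.$$

*Then for all $\theta<\theta'$ in $\mathcal I$, the ranks $v=\lceil e^{\theta T}\rceil$ and $v'=\lceil e^{\theta'T}\rceil$ eventually occur in the text, and*

$$\frac{\log(p_v/p_{v'})}{\log(v'/v)}\to1 .$$

For pure power laws we can say which failure occurs, and how close to one the exponent must be.

**Corollary 6.** *Let $u=0$, $p_v\propto v^{-\alpha}$ for $v\le V$, and $t=\theta\log V$ with $\theta>0$.*

*(a) For fixed $\alpha\ge0$, we have $\mathbb EY\to1-1/\max(1,\alpha,\sqrt\theta)$. If $\alpha<1$ and $\theta<1$, then $\Gamma\to0$.*

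*(b) If $\alpha=1+b/\log V$ with $b$ fixed, and $\theta<1$, then*

$$\mathbb EY\cdot\log V\to h_b:=\frac{b}{1-e^{-b(1-\theta)}},\qquad \Gamma\to\frac{2\theta h_b}{3},$$

*where $h_0=1/(1-\theta)$.*

### 3.3 Conserving the Gradient

With bounded QK scales, Theorem 4 gives $\chi_n=\lambda^2$. The attention branch then returns none of an uncorrelated gradient. The exact conservation derived by Kedia et al. (2024) instead uses a gradient whose correlation across positions matches that of the activations.

On Zipfian text, the query path can supply the missing variance. Solving $\chi_n=1$ gives

$$\boxed{\ \theta_n=\frac{3r_n}{3r_n+2s_n},\qquad \sigma_n^2=\frac{6r_n\log V}{s_n(3r_n+2s_n)}.\ }$$

Whenever these scales meet the hypotheses of Theorem 4, the limiting forward and backward variances equal one at every layer. There is no entropy collapse, and the QK sensitivities are positive. No smallness of $\beta$ is needed.

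At any fixed depth, the hypotheses hold once $\kappa$ is large enough. They do require long texts: a layer with $r=s=u=1/3$ needs $\kappa>6/5$.

## 4 Related Works

**Signal propagation.** We take the Zipfian input model and the residual scaling from Kedia et al. (2024). The first formula in (3) is the infinite-head kernel of Hron et al. (2020). Alekseev (2026) derives Jacobian-norm recursions for permutation-symmetric token configurations. Our recursion distinguishes equal words from different words, with arbitrary multiplicities.

**Critical scales of attention.** The closest work is Giorlandino & Goldt (2025), whose tokens are distinct and equicorrelated. Chen et al. (2025) prove a transition for deterministic simplex-like configurations. Hayase & Karakida (2026) identify the order of the critical scale of a general score row by counting gaps. Park (2026) treats correlated clusters of keys with finitely many cluster sizes, at the level of free energies and limiting participation ratios. Our results concern the next order: on Zipfian text the participation ratio tends to zero, and its $1/\log V$ term determines the gradient.

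**Random energy models.** The REM is due to Derrida (1981). Our truncation of the normalizer is standard for sums of random exponentials (Ben Arous et al., 2005) and for importance sampling (Chatterjee & Diaconis, 2018). Monthus & Garel (2007) obtain the order $(\log L)^{-1/2}$ of the critical participation ratio by finite-size scaling and simulation. Theorem 1 contains this as the case of equal weights.

**Zipf's law and criticality.** Zipf's law is known to be stable under mean-preserving multiplicative noise (Gabaix, 1999). A related invariance underlies the quasi-stationary particle systems of Ruzmaikina & Aizenman (2005). Mora & Bialek (2011) interpret Zipf's law as thermodynamic criticality. These ideas motivated our question. To our knowledge, the hazard law, the uniform formula of Theorem 2, the converse and their consequences for transformers are new.

## 5 Conclusion

The moments of random attention are governed by the hazard rate of word surprisal. Zipf's law keeps this rate of order $1/\log V$, which is small enough to prevent collapse and large enough to give a gradient gain of order one. On an interval of QK scales, no other rank–frequency exponent does both.

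---

## Appendix A. Moment Propagation through the Softmax

Throughout, $C,c>0$ denote constants that depend only on the fixed parameters of the statement being proved. Sums over words run over those that occur in the text.

### A.1 The Normalizer

The shared part of the logits cancels in the softmax. With independent standard normals $g_v,\tilde g_j$, put

$$W_v=e^{\tau g_v-t},\qquad U_j=e^{\sqrt{2t'}\tilde g_j-t'},\qquad y_v=\frac1L\sum_{j:w_j=v}U_j,\qquad x_v=y_vW_v.$$

The $x_v$ are independent, $\mathbb Ex_v=p_v$, and $a_v=x_v/Z$ with $Z=\sum_vx_v$. Write $Z_{-v}=Z-x_v$.

Let $\nu$ be a random word with law $p$, and let $n_\nu=Lp_\nu$. Define

$$e^{-S}=\frac1L\Big(U^*+\sum_{k=1}^{n_\nu-1}U'_k\Big),\qquad R=S+\tau\xi-t.\tag{A1}$$

Here the $U'_k$ are independent copies of $U_1$, and $U^*=e^{t'+\sqrt{2t'}\xi'}$ with an independent standard normal $\xi'$. If $u=0$, then $S=-\log p_\nu$. Expanding $y_v$ and applying the Gaussian change of measure to one $U_j$ and to $W_v$ gives, for nonnegative $\varphi$,

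$$\sum_v\mathbb E\big[x_v\,\varphi(v,-\log x_v)\big]=\mathbb E\,\varphi(\nu,R).\tag{A2}$$

Note that $m=\mathbb P(R>0)$. Suppose that $\omega\le1/3$ satisfies

$$\mathbb P(y\le R\le y+1)\le\omega\quad\text{for all }y\le3\log(1/\omega),\tag{A3}$$

and put $\delta=\omega\log(1/\omega)$.

**Lemma A.1.** *For every set $\mathcal V$ of words and every word $v$,*

$$\mathbb E\min\Big(1,\Big|\sum_{v'\in\mathcal V}x_{v'}-\mathbb P(\nu\in\mathcal V,R>0)\Big|\Big)\le C\delta,\qquad \mathbb E\min(1,|Z_{-v}-m|)\le C\delta.$$

*There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le e^{-1/(2\omega)}$ on which $Z_{-v}\ge m-6\delta$ for all $v$.*

*Proof.* Let $x_v^\circ=x_v\mathbf 1\{x_v\le\omega^3\}$ and $Z^\circ=\sum_v x_v^\circ$. By (A2),

$$\sum_{v\in\mathcal V}\mathbb Ex_v^\circ=\mathbb P\big(\nu\in\mathcal V,\ R\ge3\log(1/\omega)\big).$$

By (A3), this is within $4\delta$ of $\mathbb P(\nu\in\mathcal V,R>0)$. The total variance is at most $\sum_v\mathbb E(x_v^\circ)^2\le\omega^3$. The discarded terms satisfy

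$$\mathbb E\min(1,Z-Z^\circ)\le\mathbb E\big[\min(e^R,1);\,R<3\log(1/\omega)\big]\le\omega\sum_{k\ge0}e^{-k}+4\delta\le6\delta .$$

This proves the first bound. The second follows from $Z^\circ-\omega^3\le Z_{-v}\le Z$.

The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Chernoff's method give

$$\mathbb P(Z^\circ<\mathbb EZ^\circ-\omega)\le\exp\big(-\omega^2/(2\omega^3)\big).$$

Take $\mathcal G=\{Z^\circ\ge m-5\delta\}$. ∎

### A.2 Removing the Normalizer

Define

$$\psi_1(y)=\frac{e^y}{(1+me^y)^2},\qquad\psi_2(y)=\frac{m^2e^{3y}}{(1+me^y)^4}.$$

For $m\ge m_0$ we have $\psi_2\le\psi_1\le Ce^{-|y|}$. Also $\int\psi_1=1/m$ and $\int\psi_2=1/(3m)$.

**Lemma A.2.** *Suppose that $m\ge m_0$ and that (A3) holds with $\omega$ sufficiently small in terms of $m_0$. Then*

$$|\mathbb EY-\mathbb E\psi_1(R)|+\big|\mathbb E\|H\|_F^2-\mathbb E\psi_2(R)\big|\le C\delta\,\mathbb E\psi_1(R)+Ce^{-1/(2\omega)}.$$

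*Proof.* Let $F_1(x,z)=x^2/(x+z)^2$ and $F_2(x,z)=x^2z^2/(x+z)^4$. Then

$$Y=\sum_vF_1(x_v,Z_{-v}),\qquad\|H\|_F^2=\sum_vF_2(x_v,Z_{-v})+\sum_{v\ne v'}a_v^2a_{v'}^2 .$$

By (A2), $\sum_v\mathbb EF_i(x_v,m)=\mathbb E\psi_i(R)$.

For $z\ge m_0/2$ we have $F_i(x,z)\le CF_1(x,m)$ and $|\partial_zF_i|\le2F_i/z$. Hence

$$|F_i(x,z)-F_i(x,m)|\le C\min(1,|z-m|)\,F_1(x,m).$$

Since $Z_{-v}$ is independent of $x_v$, Lemma A.1 gives

$$\mathbb E\big[F_i(x_v,Z_{-v});\,Z_{-v}\ge m_0/2\big]=\mathbb EF_i(x_v,m)+O(\delta)\,\mathbb EF_1(x_v,m).$$

Each event $\{Z_{-v}<m_0/2\}$ lies in $\mathcal G^c$. Because $Y\le1$, these events together contribute at most $\mathbb P(\mathcal G^c)$.

On $\mathcal G$ we have $a_v^2\le CF_1(x_v,m)$. By independence, the sum over $v\ne v'$ has expectation at most $C(\mathbb E\psi_1(R))^2+\mathbb P(\mathcal G^c)$. Finally, (A3) gives $\mathbb E\psi_1(R)\le C\omega$. ∎

### A.3 Proof of Theorem 1

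Let $\phi_\tau$ be the $\mathcal N(0,\tau^2)$ density. The density of $R$ is $f(y)=\mathbb E\phi_\tau(y+t-S)\le1/\tau$, and $h=f(0)/m$. So (A3) holds with $\omega=1/\tau$.

Let $B=K\log\tau$ and $|y|\le B$. If $|x|\le\tau\sqrt{2K\log\tau}+B$, then

$$\Big|\log\frac{\phi_\tau(x+y)}{\phi_\tau(x)}\Big|\le C|y|\frac{\sqrt{\log\tau}}{\tau}=o(1).$$

For larger $|x|$, both densities are at most $\tau^{-K}$. Averaging over $x=t-S$ gives

$$|f(y)-f(0)|\le C|y|\frac{\sqrt{\log\tau}}{\tau}f(0)+\tau^{-K}.$$

Integrate against $\psi_i$. The region $|y|>B$ contributes $O(\tau^{-K})$, so

$$\mathbb E\psi_i(R)=\Big(1+O\big(\tfrac{\sqrt{\log\tau}}{\tau}\big)\Big)f(0)\int\psi_i+O(\tau^{-K}).$$

Apply Lemma A.2, using $K+2$ in place of $K$ for $\Gamma$. ∎

### A.4 Proof of Theorem 2

**Sampled texts are Zipfian.** Let $\bar p_v\propto1/v$ be the sampling law, and let $\hat p_v$ be the empirical frequencies before sorting. Fix $\theta<\bar\theta$ and put $v_1=\lfloor V^\theta\rfloor$. Chernoff's bound gives

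$$\mathbb P\big(|\hat p_v-\bar p_v|>T^{-1}\max(\bar p_v,\bar p_{v_1})\big)\le2\exp\big(-L\bar p_{v_1}/(3T^2)\big).$$

Since $L\bar p_{v_1}\ge V^c$, a union bound and the Borel–Cantelli lemma exclude all these events for large $V$. The $v$-th largest frequency is then $(1+O(1/T))\bar p_v$ for every $v\le v_1$.

**Step 1: position noise is harmless.** Fix any sequence of admissible scales, and put $v_*=\lfloor e^{t+2\varepsilon T}\rfloor$. We claim that, outside an event of probability $e^{-cT}$,

$$R=\log(\nu T)-t+\tau\xi+o(1)\ \text{ if }\nu\le v_*,\qquad R\ge\varepsilon T/2\ \text{ if }\nu>v_*.\tag{A4}$$

Since $t,t'=O(T)$, we may assume that $U^*\le e^{t'+\varepsilon T/2}$ and $|\tau\xi|\le\varepsilon T/2$.

Suppose that $\nu\le v_*$. By (2), $n_\nu\ge e^{t'+\varepsilon T}$, so $U^*/n_\nu\le e^{-\varepsilon T/2}$. The von Bahr–Esseen inequality states that $\mathbb E|\sum X_k|^q\le2\sum\mathbb E|X_k|^q$ for independent centered variables and $1\le q\le2$. Conditionally on $\nu$, it gives

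$$\mathbb E\Big|\frac1{n_\nu}\sum_k(U'_k-1)\Big|^q\le4n_\nu^{1-q}e^{q(q-1)t'}\le4e^{(q-1)((q-1)t'-\varepsilon T)}.$$

This is exponentially small for a fixed $q>1$ close enough to one. By Markov's inequality, $S=-\log p_\nu+o(1)$ outside an event of probability $e^{-cT}$. This proves the first case.

Suppose that $\nu>v_*$. Then $p_\nu\le e^{-t-2\varepsilon T}$ and $U^*/L\le e^{-t-3\varepsilon T}$. By Markov's inequality, $L^{-1}\sum_k U'_k\le p_\nu e^{\varepsilon T/2}$ outside an event of probability $e^{-\varepsilon T/2}$. Hence $S\ge t+\varepsilon T$, which proves the second case.

**Step 2: the closed form.** On $\{\nu\le v_*\}$, the variable $\log\nu$ gives mass $O(1/T)$ to every unit interval, and it is independent of $\xi$. So (A4) implies (A3) with $\omega=C/T$. It also shows that $\{R>0\}$ and $\{\log\nu>t\}$ differ by an event of probability $o(1)$. Therefore

$$m=1-t/T+o(1),\qquad \mathbb P(\nu\le V^x,R>0)=(x-t/T)_++o(1).$$

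Lemma A.1 now proves the last claim of the theorem.

Let $\tilde\psi_i$ be $\psi_i$ with $m$ replaced by $1-t/T$. The function $\log\psi_i$ is Lipschitz in $y$ and in $\log m$. Thus (A4) gives

$$\mathbb E\psi_i(R)=(1+o(1))\sum_{v\le v_*}\frac1{vT}\,\mathbb E\tilde\psi_i\big(\log(vT)-t+\tau\xi\big)+O(e^{-cT}).$$

Since $\tilde\psi_i(y)\le Ce^{-\varepsilon y}$, extending the sum to all $v\ge1$ adds at most

$$C\sum_{v>v_*}v^{-1-\varepsilon}e^{(\varepsilon+\varepsilon^2)t}\le Ce^{-\varepsilon^2T}.$$

Undoing the change of measure, the $v$-th term equals

$$\mathbb EF_i\big(W/(vT),\,1-t/T\big)=\mathbb EF_i\big(W/(T-t),\,v\big).$$

The full sum is therefore $\mathbb E\Psi_i(W/(T-t))$.

As $x\to0$, both $\Psi_i(x)/x^2$ tend to $\pi^2/6$. As $x\to\infty$, Riemann sums give $\Psi_1(x)/x\to1$ and $\Psi_2(x)/x\to1/3$. Hence $\Psi_i(x)\asymp\min(x,x^2)$. Since $\mathbb E[W;W\ge1]\ge1/2$, we obtain

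$$cT^{-2}\le\mathbb E\Psi_i\big(W/(T-t)\big)\le C/T.$$

All exponentially small errors are thus negligible, and Lemma A.2 proves the boxed formulae.

**Step 3: the three regimes.** Changing measure by $W$ and by $W^2$ gives

$$\mathbb E\Psi_i\Big(\frac W{T-t}\Big)=\frac1{T-t}\,\mathbb E\frac{\Psi_i(z_1)}{z_1}=\frac{e^{2t}}{(T-t)^2}\,\mathbb E\frac{\Psi_i(z_2)}{z_2^2},\qquad z_1=\frac{e^{t+\tau\xi}}{T-t},\quad z_2=e^{2t}z_1 .$$

In the first row of Table 2, $z_2\to0$ in probability. In the third row, $z_1\to\infty$ in probability. Bounded convergence proves both rows.

In the middle row, we have

$$\mathbb P(z_1\ge1)\le\mathbb E\min(1,z_1)\le\mathbb Ez_1^{(1-c)/(2c)},$$

and both bounds equal $T^{-(1-c)^2/(4c)+o(1)}$.

The limit of $\Gamma$ follows from the third row if $\theta>0$, and from $\mathbb EY=O(1/T)$ if $\theta=0$. ∎

## Appendix B. Moment Propagation through Blocks and the Entire Model

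### B.1 Proof of Proposition 3(a)

Condition on the input. In one head, $(q,\dot q)$, $(k,\dot k)$ and $(v,\dot v)$ are independent. Each has independent Gaussian coordinates, with covariance proportional to the Gram matrix of $(X,\dot X)$.

The logits $\ell$ and their derivatives $\dot\ell$ are normalized sums of $d_h$ independent centered terms, all of whose moments are bounded. By the central limit theorem they converge, with all moments, to jointly Gaussian arrays with

$$\mathbb E\ell_{ij}\ell_{i'j'}=\sigma^2\Sigma_{ii'}\Sigma_{jj'},\qquad \mathbb E\dot\ell_{ij}\dot\ell_{i'j'}=\sigma^2(D_{ii'}\Sigma_{jj'}+\Sigma_{ii'}D_{jj'}),\qquad\mathbb E\ell_{ij}\dot\ell_{i'j'}=0 .$$

In particular, $\dot\ell$ is independent of $\ell$ in the limit.

One coordinate of the head's output at position $i$ is $A^\top v$. Its derivative is $A^\top\dot v+\dot\ell_i^\top Gv$. The limiting second moments of these quantities are given by (3), and their cross moments vanish. The heads are conditionally independent with bounded fourth moments, so the Gram matrix averaged over heads converges in probability to these values.

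The independent Gaussian matrix $W_O$ preserves the limiting Gram matrix. It also makes the row means, and the inner products with the block's input and its perturbation, vanish in the limit.

Finally, (3) depends on $(i,i')$ only through $\Sigma_{ii'}$ and $D_{ii'}$. These depend only on whether the two positions are equal, carry the same word, or carry different words. This proves the claim about the span. ∎

### B.2 Proof of Proposition 3(b)

Put $Q_{\rm pos}=\mathbb E\sum_jA_jA'_j$ and $Q_{\rm word}=\mathbb E\sum_va_va'_v$. By Lemma A.1 with $\omega=C/T$, both normalizers exceed a positive constant outside an event of probability $e^{-cT}$.

**Overlap of positions.** We have $A_j=U_jW_{w_j}/(LZ)$. For a fixed $q>1$ close enough to one, (2) gives

$$Q_{\rm pos}\le\mathbb E\sum_jA_j^q\le CL^{1-q}e^{q(q-1)(t+t')}+e^{-cT}\le e^{-c'T}.$$

**Overlap of words.** Theorem 2 gives $Q_{\rm word}\le\mathbb EY=O(1/T)$. If $i\ne i'$, then $\rho\le1-u$. Using $a_va'_v\le\sqrt{a_va'_v}$ and $\mathbb E\sqrt{y_vy'_v}\le p_v$, we also obtain

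$$Q_{\rm word}\le C\sum_vp_v\,\mathbb E\sqrt{W_vW'_v}+e^{-cT}=Ce^{-(1-\rho)t/2}+e^{-cT}.$$

So $\sigma^2Q_{\rm word}\to0$ for $i\ne i'$: use the first bound if $\theta=0$, and the second if $\theta>0$.

**The terms of (3).** We have $\mathbb E[A^\top\Sigma A']=r+sQ_{\rm word}+uQ_{\rm pos}=r+o(1)$. Likewise, $\mathbb E[A^\top DA']=\dot r+o(1)$.

In the trace, $J$ drops out because $GJ=0$. Write $P=\Pi\Pi^\top$, where $\Pi$ is the position–word incidence matrix. Then $\Pi^\top G\Pi=H$. Row $j$ of $G$ is $A_j(e_j-A)$, and row $j$ of $G\Pi$ is $A_j(e_{w_j}-a)$. Both have norm at most $\sqrt2A_j$. So each trace containing $I$ is at most $2\sum_j A_jA'_j$ in absolute value.

The remaining trace is $\operatorname{tr}(GPG'P)=\operatorname{tr}(HH')$, which is at most $2\sum_v a_va'_v$ in absolute value. The trace term of (3) is therefore

$$\sigma^2s\,(sD_{ii'}+\rho\dot s)\,\mathbb E\operatorname{tr}(HH')+o(1).$$

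This tends to zero for $i\neq i'$. For $i=i'$, it equals $\Gamma\cdot(sD_{11}+\dot s)+o(1)$.

If only $W_Q$ or only $W_K$ is perturbed, then $\dot v=0$ and $\dot\ell$ has limiting covariance $\sigma^2\Sigma_{ii'}\Sigma_{jj'}$. The argument of B.1 gives $D^{\rm out}_{ii'}=\sigma^2\rho\,\mathbb E\operatorname{tr}(G\Sigma G'\Sigma)$. The same estimates give $D^{\rm out}=s\Gamma(\theta)I+o(1)$. ∎

### B.3 Proof of Theorem 4

The other components act on the moments as follows.

- **LayerNorm** divides $\Sigma$ and $D$ by the common diagonal entry of $\Sigma$. The centering and radial terms in its derivative vanish, because the row means and $X\dot X^\top/d$ do.
- **The FFN** maps inputs with unit diagonal to $\mathcal K(\Sigma_{ii'})$ and $\mathcal K'(\Sigma_{ii'})D_{ii'}$, where $\mathcal K'(c)=\frac12+\frac1\pi\arcsin c$. This is the law of large numbers over hidden units, whose preactivations and perturbations are independent Gaussians in the limit. The output matrix acts as $W_O$ does in B.1.
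- **A residual sum** adds the moments with weights $\lambda^2$ and $\beta^2$, because the cross terms vanish.

Each rule preserves the span of $J,P,I$.

We now induct over sublayers as $V\to\infty$. By Proposition 3(b), an attention sublayer maps each entry $c$ of $\Sigma$ to $\lambda^2c+\beta^2+o(1)$. An FFN sublayer maps it to $\lambda^2c+\beta^2\mathcal K(c)+o(1)$. The diagonal therefore tends to one, and Pre-LN and Post-LN have the same limits.

The coefficients of $\Sigma$ at layer $n$ tend to $(r_n,\,s_n,\,1-r_n-s_n)$. These are positive, because $\mathcal M$ is strictly increasing and $\mathcal M(1)=1$. The hypotheses on $\theta_n$ give (2) for some $\varepsilon>0$, so the induction continues.

Take $\dot X^n$ to have independent standard normal entries, so that $D=I$. In the limit, attention sublayer $k$ multiplies any multiple of $I$ by $\chi_k$. An FFN sublayer leaves it unchanged, since $\mathcal K'(1)=1$. Perturbing $W_Q^n$ or $W_K^n$ instead starts this recursion from $\beta^2s_n\Gamma(\theta_n)I/r_n$. This gives the claimed limits for $\mathcal Q=\|\dot X^N\|_F^2/(Ld)$.

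It remains to pass from $\mathcal Q$ to its conditional mean $M$ given the network, which is the quantity in the theorem. Fix the text, and let $\mathcal Q_\infty$ be the wide limit of $\mathcal Q$. Conditionally on the network, $\mathcal Q$ is a nonnegative Gaussian quadratic form, so its second moment is at most $3M^2$. By the Paley–Zygmund inequality, $\mathcal Q\ge M/2$ with conditional probability at least $1/12$. Hence $\mathbb P(M>2\mathcal Q_\infty+2)\to0$. On the complementary event $\mathcal Q$ is bounded in $L^2$, and hence uniformly integrable. Therefore $M\to\mathcal Q_\infty$ in probability. ∎

## Appendix C. The Role of the Exponent

When $u=0$, the arguments above and below apply to any finitely supported probability vector $p$. We use the same $g_v$ at all scales, and write $Z_\tau=\sum_v p_ve^{\tau g_v-\tau^2/2}$. Gaussian integration by parts gives $\mathbb E\sum_v a_vg_v=\tau(1-\mathbb EY)$, and so

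$$\frac{d}{dt}\,\mathbb E\log Z_\tau=-\mathbb EY.\tag{C1}$$

### C.1 Proof of Theorem 5

By (C1) and bounded convergence, there is a sequence $\zeta=\zeta_T$ such that $\mathbb E\log Z_\tau=\zeta+o(T)$ whenever $t=\theta T$ with $\theta\in\mathcal I$. The function $\log Z_\tau$ is $\tau$-Lipschitz in $g$. By Gaussian concentration, for each such $\theta$ and each $\eta>0$,

$$\mathbb P(|\log Z_\tau-\zeta|>\eta T)\le e^{-cT}.\tag{C2}$$

Fix $\theta\in\mathcal I$, and put $v=\lceil e^{\theta T}\rceil$ and $\tau_0=\sqrt{2\theta T}$. It suffices to prove that $\log(vp_v)=\zeta+o(T)$.

**Upper bound.** Suppose that $p_v>0$. Then $Z_{\tau_0}\ge p_v\exp(\tau_0\max_{k\le v}g_k-\theta T)$. Since $\mathbb E\max_{k\le v}g_k\sim\tau_0$, we get

$$\zeta\ge\log p_v+\theta T-o(T)=\log(vp_v)-o(T).$$

**Lower bound.** Suppose that $\log(vp_v)\le\zeta-\varepsilon T$ along a subsequence, for some $\varepsilon>0$. We allow $p_v=0$. Put $\tau_1=(1+\gamma)\tau_0$ and $\tau_2=(1+\gamma)^2\tau_0$. Choose $\gamma>0$ so small that

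$$\frac{\tau_2^2}{2T}\in\mathcal I,\qquad \frac{\tau_1\tau_2}{2}\le\Big(\theta+\frac\varepsilon2\Big)T.$$

Let $x_k=p_ke^{\tau_1g_k-\tau_1^2/2}$.

First consider the words $k\le v$. Outside an event of probability $e^{-cT}$, we have $\max_{k\le v}g_k\le(1+\gamma/4)\tau_0$. Then

$$\sum_{k\le v}x_k\le Z_{\tau_0}\exp\Big(\gamma\tau_0\max_{k\le v}g_k-\frac{\tau_1^2-\tau_0^2}{2}\Big)\le Z_{\tau_0}\,e^{-\gamma^2\theta T/2}.$$

Next consider a word $k>v$, and put $\mu=\tau_1/\tau_2<1$. Then

$$x_k=p_k^{1-\mu}\big(p_ke^{\tau_2g_k}\big)^\mu e^{-\tau_1^2/2}\le\big(p_ve^{\tau_1\tau_2/2}\big)^{1-\mu}Z_{\tau_2}^\mu\le e^{(1-\mu)(\zeta-\varepsilon T/2)}Z_{\tau_2}^\mu .$$

Divide both estimates by $Z_{\tau_1}$, and apply (C2) at the three scales with $\eta$ sufficiently small. At scale $\tau_1$ we obtain

$$Y\le\sum_{k\le v}a_k+\max_{k>v}a_k\le e^{-cT}$$

outside an event of probability $e^{-cT}$. Hence $\Gamma\le\tau_1^2\,\mathbb EY\le e^{-c'T}$, which contradicts the hypothesis. ∎

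### C.2 Proof of Corollary 6

**(a)** We use the REM free energy (Derrida, 1981; Bovier, 2006, Theorem 9.1.2). If $n=e^{xT+o(T)}$ with $x>0$, and $t=\theta T$, then

$$\frac1T\log\sum_{v\le n}e^{\tau g_v}\to\Lambda(x,\theta):=\begin{cases}x+\theta,&\theta\le x,\\ 2\sqrt{x\theta},&\theta\ge x.\end{cases}$$

The convergence holds in mean, and in $L^1$ by Gaussian concentration.

Split the ranks into $k$ blocks with endpoints $V^{j/k}$. Within a block, $v^{-\alpha}$ varies by a factor of at most $V^{\alpha/k}$. Letting $V\to\infty$ and then $k\to\infty$ gives

$$\frac1T\,\mathbb E\log\sum_{v\le V}v^{-\alpha}e^{\tau g_v}\to\max_{0\le x\le1}\big(\Lambda(x,\theta)-\alpha x\big).$$

The maximum is attained at $x=1$ if $\alpha\le1$, and at $x=\min(1,\theta/\alpha^2)$ if $\alpha>1$. In both cases, its derivative in $\theta$ is $1/\max(1,\alpha,\sqrt\theta)$. The left side is convex in $\sqrt\theta$, so its derivative converges as well. By (C1), that derivative is $1-\mathbb EY$. This proves the first claim.

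If $\alpha<1$, then $\mathbb P(S\le(1-\eta)T)\le V^{-c}$ for every fixed $\eta>0$. For $\theta<1$, it follows that $m\to1$ and $h\le V^{-c}$. Theorem 1 then gives $\Gamma\to0$.

**(b)** Put $\varrho(x)=be^{-bx}/(1-e^{-b})$, with $\varrho=1$ if $b=0$. Uniformly in $v$,

$$p_v=(1+o(1))\,\frac{\varrho(\log v/T)}{vT}.$$

Hence $S=\log\nu+O(\log T)$. Uniformly for $k/T$ in a compact subset of $(0,1)$, the variable $\log\nu$ gives mass $(1+o(1))\varrho(k/T)/T$ to $[k,k+1)$.

The Gaussian smoothing has width of order $\sqrt T$, which lies between $\log T$ and $T$. So $Tf(0)\to\varrho(\theta)$ and $m\to\int_\theta^1\varrho$. The ratio of these limits is $h_b$, and Theorem 1 completes the proof. ∎

## Appendix D. Discussion of Assumptions

- **Order of limits.** Theorems 1, 2 and 5 concern the Gaussian logits of a wide head. Theorem 4 takes the width to infinity before the text grows, at fixed depth. We prove no finite-width rate.
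- **Gradients.** Theorem 4 concerns output gradients that are uncorrelated across positions. It gives no asymptotics for strongly correlated gradients, and so does not contradict the explosion observed by Kedia et al. (2024).
- **Architecture.** The end-to-end result is for bidirectional attention with one segment and no dropout. The row results also apply to a causal query, with its prefix as the text.
- **Finite sizes.** The small parameter is $1/\log V$, so corrections at practical vocabulary sizes may be substantial. We report no experiments and make no claim about trained models.
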